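\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Stability of Hamilton--Jacobi Based Policy-Iteration via a Single Contraction Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semi-discrete policy iteration approximates a Hamilton--Jacobi--Bellman (HJB) equation through a sequence of linear problems. The main result of Lee and Kim states that, when a deep operator network solves these problems with summable errors, the iterates converge locally uniformly, and their limit lies within $C\sqrt h$ of the viscosity solution. In this paper, we obtain the convergence by integrating one identity in time. The argument uses no comparison principle, energy estimate or stochastic representation, and the errors need only tend to zero. We also derive the $\sqrt h$ bound, with an explicit constant, directly from the definition of a viscosity solution. The only outside tool is Banach's fixed point theorem.
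\end{abstract}
\end{frontmatter}

\section{Introduction}
Policy iteration~\cite{howard} solves an optimal control problem by repeatedly computing the cost of a feedback and replacing the feedback with a greedy one. For deterministic problems in continuous time, the second step calls for a gradient that may not exist. Tang, Tran and Zhang~\cite{ttz} resolved this by using finite differences of step $h$ together with an artificial viscosity. Lee and Kim~\cite{lk} then let a physics-informed deep operator network (PI-DeepONet)~\cite{lu,wang} carry out the first step. Their main theorem asserts that this inexact iteration converges, and its corollary bounds the error of the limit by $C\sqrt h$.

The proof in~\cite{lk} applies a comparison principle to bound the iterates, and again to show that they decrease after a cumulative error is subtracted. It then takes a monotone limit, identifies the limit through stability and uniqueness of viscosity solutions, and quotes the $\sqrt h$ estimate from~\cite{ttz}. That estimate in turn rests on Lipschitz bounds that are uniform in $h$ and on doubling both the space and the time variable.

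Other approaches estimate the distance to the limit recursively. Kerimkulov, \v{S}i\v{s}ka and Szpruch~\cite{kss} do so for controlled diffusions by means of backward stochastic differential equations. For the exact semi-discrete iteration, \cite[Theorem~3.1 and Remark~3.1]{ttz} gives an $L^2$ energy estimate with exponential weights in time and space, which needs a Lipschitz minimizer but no comparison principle. Two recent works on inexact iteration are closest to ours. Kim, Kim, Cho and Kim~\cite{kkck} obtain supremum norm bounds for the present scheme from a jump chain representation, comparison, and a recursion for greedy gaps. Yang and Kim~\cite[Theorem~3.6]{yk} obtain a geometric recursion for a viscous equation on a torus by an energy method. Neither work needs a Lipschitz minimizer, and~\cite{yk} already allows errors that are not summable.

In this paper, we observe that the Lipschitz bound which produces the solution of the semi-discrete HJB equation is enough, by itself, to make inexact policy iteration converge. One inequality gives the convergence, the identity of the limit and a rate, and the exact costs of the intermediate policies never enter. For the $\sqrt h$ estimate, we double the space variable only and use a quadratic penalty, on which the finite differences are exact. No Lipschitz estimate for either solution is then required.

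The individual devices are known, and our contribution is the short route through them. Exponentially weighted norms are due to Bielecki~\cite{bielecki}. The fixed point construction of the semi-discrete solution appears in~\cite{kkck}. The splitting in~\eqref{eq:identity} is that of~\cite[Lemma~3.5]{yk}, adapted there from Guo, Tran and Zhang~\cite{gtz}. The idea that a small contraction modulus can replace monotone improvement goes back to work on discounted games~\cite{pa}. Proposition~\ref{prop:sqrt} is a streamlined form of the Crandall--Lions argument~\cite{cl}, with a time-dependent penalty of the kind used in continuous dependence estimates~\cite{jk}.

\subsection{Organization of paper}
Section~\ref{sec:pre} recalls the setting and the result of~\cite{lk}, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:example} explains why a growth restriction, implicit in~\cite{lk}, has to be part of the statement. Section~\ref{sec:conc} closes the paper.

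\subsection{Notations}
\begin{itemize}
\item We fix $T>0$ and put $Q:=[0,T]\times\R^d$. The Euclidean norm is $|\cdot|$, and $\|w\|_\infty:=\sup|w|$.
\item $C_b(Q)$ is the space of bounded continuous functions on $Q$.
\item The difference operators act in $x$ and are given by
\begin{align*}
\nabla^h w(x)&:=\Big(\frac{w(x+he_i)-w(x-he_i)}{2h}\Big)_{i=1}^d,\\
\Delta^h w(x)&:=\sum_{i=1}^d\frac{w(x+he_i)-2w(x)+w(x-he_i)}{h^2}.
\end{align*}
\end{itemize}

\section{Preliminary}\label{sec:pre}
\subsection{Optimal control and the HJB equation}
Let $U\subset\R^m$ be a nonempty compact control set. The dynamics $f:Q\times U\to\R^d$, the running cost $L:Q\times U\to\R$ and the terminal cost $g:\R^d\to\R$ satisfy the following condition.
\begin{enumerate}[label=(A1)]
\item $f$, $L$ and $g$ are bounded and Lipschitz continuous.
\end{enumerate}
Let $\ell\ge1$ be a common Lipschitz constant in $x$. The Hamiltonian
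\[
H(t,x,p):=\min_{u\in U}\{L(t,x,u)+p\cdot f(t,x,u)\}
\]
is continuous, and comparing the expressions under the minimum gives
\begin{equation}\label{eq:H}
|H(t,x,p)-H(t,y,q)|\le \ell|x-y|(1+|p|)+\|f\|_\infty|p-q|.
\end{equation}
As in~\cite{lk}, $V\in C_b(Q)$ denotes the viscosity solution of
\begin{equation}\label{eq:hj}
\partial_tV+H(t,x,D_xV)=0,\qquad V(T,\cdot)=g,
\end{equation}
which is the value function of the control problem~\cite{bcd}. We use only the definition: $V(T,\cdot)=g$, and if $\sigma\in\{1,-1\}$, $\varphi$ is $C^1$, and $\sigma(V-\varphi)$ has a local maximum at a point of $(0,T)\times\R^d$, then at that point
\begin{equation}\label{eq:visc}
\sigma\big(\partial_t\varphi+H(t,x,D_x\varphi)\big)\ge0.
\end{equation}

\subsection{Semi-discrete scheme}
Throughout, $h\in(0,1)$ and $N\ge\max\{1,\|f\|_\infty/2\}$. For $u\in U$ and $v:Q\to\R$, set
\begin{align*}
F_u[v]&:=L(t,x,u)+f(t,x,u)\cdot\nabla^hv+Nh\Delta^hv,\\
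F[v]&:=\min_{u\in U}F_u[v]=H(t,x,\nabla^hv)+Nh\Delta^hv.
\end{align*}
For a policy $u:Q\to U$, we evaluate $F_u[v](t,x)$ with the control $u(t,x)$. Collecting terms, we have
\begin{equation}\label{eq:stencil}
F_u[v](t,x)=L(t,x,u)+\sum_{i,\pm}\frac{2N\pm f_i(t,x,u)}{2h}\big(v(t,x\pm he_i)-v(t,x)\big),
\end{equation}
where the $2d$ coefficients are nonnegative and add up to $2dN/h$. The semi-discrete HJB equation is
\begin{equation}\label{eq:semi}
\partial_tV^h+F[V^h]=0\quad\text{in }Q,\qquad V^h(T,\cdot)=g.
\end{equation}

\subsection{Policy iteration with PI-DeepONet}
The analysis in~\cite{lk} makes two further assumptions.
\begin{enumerate}[label=(A\arabic*),start=2]
\item The minimizer in $H(t,x,p)$ is unique and Lipschitz in $(t,x,p)$, and the initial policy $u_0$ is Lipschitz.
\item The policies $u_n:Q\to U$ and the network outputs $v_n^h\in C^1(Q)$ satisfy, for all $n\ge0$,
\begin{gather}
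\|\partial_tv_n^h+F_{u_n}[v_n^h]\|_\infty\le\epsilon_{1,n},\qquad
\|v_n^h(T,\cdot)-g\|_\infty\le\epsilon_{2,n},\label{eq:eval}\\
F_{u_{n+1}}[v_n^h]=F[v_n^h],\label{eq:greedy}
\end{gather}
where $\epsilon_{1,n},\epsilon_{2,n}\to0$.
\end{enumerate}
Equation~\eqref{eq:greedy} is the policy update: it says that $u_{n+1}(t,x)$ minimizes $L+f\cdot\nabla^hv_n^h$ over $U$.

A DeepONet output is a finite linear combination of the outputs of a feedforward network in $(t,x)$. It therefore grows at most polynomially whenever the activation does, as all the usual activations do. We keep only the following weaker property of the network and regard it as part of (A3): for some $c\ge0$ and arbitrary finite constants $C_n$,
\begin{equation}\label{eq:growth}
|v_n^h(t,x)|\le C_ne^{c|x|}\quad\text{on }Q.
\end{equation}
No growth condition is written in~\cite{lk}, but the comparison principle behind its proof~\cite[Lemma~2.1]{ttz} concerns bounded functions, which is the case $c=0$. For $C^1$ functions of unrestricted growth the theorem below is false, as Section~\ref{sec:example} shows.

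\begin{thm}[{Lee and Kim~\cite[Theorem~2 and Corollary~1]{lk}}]\label{thm:lk}
Assume (A1)--(A3). If $\sum_n(\epsilon_{1,n}+\epsilon_{2,n})<\infty$, then $v_n^h$ converges locally uniformly as $n\to\infty$. The limit $v^h$ satisfies $\|V-v^h\|_\infty\le C\sqrt h$, with $C$ independent of $h$.
\end{thm}

The summability hypothesis is the finiteness of the cumulative error $\epsilon(t)$ of~\cite[Definition~1]{lk}. Our proof uses neither this hypothesis nor (A2).

\section{Main Results and Methodology}\label{sec:main}
For fixed $h$ the difference operators are bounded, so~\eqref{eq:semi} is an ordinary differential equation in a function space with a Lipschitz right-hand side. We choose a norm in which its integral form contracts by a factor $1/5$. A step of policy iteration uses this factor three times, which still leaves a contraction.

\subsection{Solving the semi-discrete equation by contraction}
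\begin{defn}
Given $c\ge0$, let
\[
K:=\frac{4dNe^{ch}}{h},\qquad \omega(t,x):=e^{5K(T-t)+c|x|},\qquad \|w\|:=\sup_Q\frac{|w|}{\omega}.
\]
\end{defn}
The weight satisfies
\begin{equation}\label{eq:weight}
\omega\ge1\qquad\text{and}\qquad\int_t^TK\omega(s,x)\de s\le\frac15\,\omega(t,x).
\end{equation}

\begin{prop}[Lipschitz bound]\label{prop:lip}
Assume (A1). If $\|v-w\|<\infty$, then at every point of $Q$,
\begin{equation}\label{eq:lip}
|F[v]-F[w]|\le\sup_{u\in U}|F_u[v]-F_u[w]|\le K\omega\,\|v-w\|.
\end{equation}
Moreover, \eqref{eq:semi} has exactly one solution $V^h\in C_b(Q)$ with continuous $\partial_tV^h$.
\end{prop}
\begin{proof}
The first inequality holds because $F=\min_uF_u$. The second follows from~\eqref{eq:stencil}, since $|v-w|\le e^{ch}\omega(t,x)\|v-w\|$ at $(t,x)$ and at each $(t,x\pm he_i)$.

For the last assertion take $c=0$, so that $\|\cdot\|$ is a complete norm on $C_b(Q)$. The map $v\mapsto g(x)+\int_t^TF[v](s,x)\de s$ sends $C_b(Q)$ to itself, and it is a $\frac15$-contraction by~\eqref{eq:weight} and~\eqref{eq:lip}. Its fixed points are precisely the solutions in question, so Banach's theorem applies.
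\end{proof}

\subsection{Error analysis}
From now on, $c$ is the exponent in~\eqref{eq:growth}.

\begin{thm}[Stability of $v_n^h$]\label{thm:main}
Assume (A1) and (A3), and put $a_n:=\|v_n^h-V^h\|$ and $\delta_n:=T\epsilon_{1,n}+\epsilon_{2,n}$. Then
\begin{equation}\label{eq:rec}
a_n\le\frac12\,a_{n-1}+\frac54\,\delta_n\qquad\text{for all }n\ge1.
\end{equation}
In particular, $v_n^h\to V^h$ locally uniformly in $Q$.
\end{thm}
\begin{proof}
Since $F_{u_n}[v_{n-1}^h]=F[v_{n-1}^h]$ and $\partial_tV^h=-F[V^h]$, we have the identity
\begin{equation}\label{eq:identity}
\begin{split}
\partial_t(v_n^h-V^h)={}&\big(\partial_tv_n^h+F_{u_n}[v_n^h]\big)+\big(F_{u_n}[v_{n-1}^h]-F_{u_n}[v_n^h]\big)\\
&+\big(F[V^h]-F[v_{n-1}^h]\big).
\end{split}
\end{equation}
By~\eqref{eq:eval} and~\eqref{eq:lip}, the three terms are bounded in absolute value by $\epsilon_{1,n}$, $K\omega(a_n+a_{n-1})$ and $K\omega a_{n-1}$. Integrating over $[t,T]$, dividing by $\omega$ and using~\eqref{eq:weight}, we obtain
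\[
a_n\le\epsilon_{2,n}+T\epsilon_{1,n}+\frac15(a_n+2a_{n-1}).
\]
Each $a_n$ is finite by~\eqref{eq:growth}, so this rearranges to~\eqref{eq:rec}. As $\delta_n\to0$,
\[
a_n\le2^{-n}a_0+\frac54\sum_{k=1}^n2^{k-n}\delta_k\longrightarrow0.
\]
Since $\omega$ is bounded on compact sets, the convergence is locally uniform.
\end{proof}

This proves the stability theorem of~\cite{lk} and identifies the limit. It remains to compare $V^h$ with $V$. Because $V^h$ is $C^1$ in time, it can be placed inside a test function once its space variable is frozen.

\begin{prop}[Discretization error]\label{prop:sqrt}
Assume (A1), and let $r:=\sqrt{dNh}$ and $\Lambda(t):=\ell e^{4\ell(T-t)}$. For all $t\in[0,T]$ and $x,y\in\R^d$,
\[
|V(t,y)-V^h(t,x)|\le\phi(t,x,y):=\Lambda(t)\,\frac{|x-y|^2+r^2}{2r}.
\]
\end{prop}
\begin{proof}
We have $\phi\ge\ell|x-y|$ and $\phi\ge r/2$. Direct computation gives
\[
\partial_t\phi=-4\ell\phi,\qquad D_y\phi=-\nabla_x^h\phi=\frac{\Lambda}{r}(y-x),\qquad Nh\Delta_x^h\phi=\Lambda r.
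\]
Suppose that the claim fails. By continuity it fails at a point with $t>0$. Hence, for some $\sigma\in\{1,-1\}$ and all small $\eta>0$, the function
\[
\Psi(t,x,y):=\sigma\big(V(t,y)-V^h(t,x)\big)-\phi(t,x,y)-\eta\Big(\frac1t+\sqrt{1+|y|^2}\Big)
\]
has a positive supremum on $(0,T]\times\R^{2d}$. As $V$ and $V^h$ are bounded, $\Psi\to-\infty$ when $t\to0$ or $|x|+|y|\to\infty$. Also $\Psi<0$ at $t=T$, because $|g(y)-g(x)|\le\phi$. So the supremum is attained at some $(t,x,y)$ with $0<t<T$. Let $p:=\sigma D_y\phi(t,x,y)$.

With $x$ frozen, $\Psi$ has the form $\sigma(V-\varphi)$ for a $C^1$ function $\varphi$ of $(t,y)$, and $q:=D_y\varphi(t,y)$ satisfies $|q-p|\le\eta$. Thus~\eqref{eq:visc} gives
\begin{equation}\label{eq:one}
4\ell\phi+\frac{\eta}{t^2}\le\sigma\partial_tV^h(t,x)+\sigma H(t,y,q).
\end{equation}

With $(t,y)$ frozen, $\sigma V^h+\phi$ has a global minimum at $x$. The coefficients in~\eqref{eq:stencil} are nonnegative, so $\sigma F_u[V^h]\ge\sigma F_u[-\sigma\phi]$ at $(t,x)$ for every $u\in U$. For either sign of $\sigma$ the same inequality follows for $F$, and therefore
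\begin{equation}\label{eq:two}
\sigma\partial_tV^h(t,x)=-\sigma F[V^h]\le-\sigma F[-\sigma\phi]=-\sigma H(t,x,p)+\Lambda r.
\end{equation}

Combining~\eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:H}, and recalling that $\ell\ge1$, we find
\[
4\ell\phi\le\ell|x-y|+\frac{\Lambda}{r}\big(\ell|x-y|^2+r^2\big)+\eta\|f\|_\infty\le3\ell\phi+\eta\|f\|_\infty.
\]
Hence $r/2\le\ell\phi\le\eta\|f\|_\infty$, which is false for small $\eta$.
\end{proof}

\begin{cor}\label{cor:main}
Under (A1) and (A3), $v_n^h$ converges locally uniformly, and its limit $v^h$ satisfies
\[
\|V-v^h\|_\infty\le\frac{\ell}{2}\,e^{4\ell T}\sqrt{dNh}.
\]
In particular, Theorem~\ref{thm:lk} holds.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} gives $v^h=V^h$. Take $y=x$ in Proposition~\ref{prop:sqrt}.
\end{proof}

The proof is complete. We record two by-products.

\begin{rem}[Uniform convergence]
Fix $n$ and $z\in\R^d$, and replace $|x|$ by $|x-z|$ in $\omega$. Then~\eqref{eq:weight} and~\eqref{eq:lip} still hold, and $\|v_n^h\|$ is still finite. Taking $w=0$ in~\eqref{eq:lip} gives $|\partial_tv_n^h|\le\epsilon_{1,n}+\|L\|_\infty+K\omega\|v_n^h\|$, and integration yields
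\[
\|v_n^h\|\le\tfrac54\big(\|g\|_\infty+T\|L\|_\infty+\delta_n\big).
\]
The right side does not depend on $z$, so evaluating at $x=z$ shows that $v_n^h$ is bounded. Theorem~\ref{thm:main} therefore applies with $c=0$, and $v_n^h\to V^h$ uniformly on all of $Q$.
\end{rem}

\begin{rem}[Exact iteration]
If $u_n$ is continuous, the fixed point argument of Proposition~\ref{prop:lip}, with $F_{u_n}$ in place of $F$, gives a unique $V_n^h\in C_b(Q)$ satisfying~\eqref{eq:eval} with zero errors. Under (A2) the next policy is again continuous. The proof of Theorem~\ref{thm:main} uses no derivative in $x$, so $\|V_n^h-V^h\|\le2^{-n}\|V_0^h-V^h\|$. With Proposition~\ref{prop:sqrt}, this also recovers the result of~\cite{ttz} quoted as Theorem~1 in~\cite{lk}.
\end{rem}

\section{An example with unrestricted growth}\label{sec:example}
A lattice version of Tychonoff's classical example for the heat equation shows that~\eqref{eq:growth} cannot simply be deleted. Take $d=N=1$, $U=\{0\}$ and $f=L=g=0$, so that (A1) and (A2) hold. Let $b_0:=0$ and $b_1(t):=e^{-1/(T-t)}$, with $b_1(T):=0$, and define $b_j$ for the remaining $j\in\mathbb Z$ by
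\[
b_{j+1}-2b_j+b_{j-1}=-h\,b_j'\qquad(j\in\mathbb Z).
\]
By induction, every $b_j$ is smooth on $[0,T]$ and vanishes at $T$ together with all its derivatives. Choose $\chi\in C_c^\infty((-\frac12,\frac12))$ with $\chi(0)=1$, and set
\[
w(t,x):=\sum_{j\in\mathbb Z}b_j(t)\,\chi(x/h-j).
\]
The sum is locally finite, so $w$ is smooth. It satisfies $\partial_tw+h\Delta^hw=0$ and $w(T,\cdot)=0$. Hence $v_n^h:=(-1)^nw$ satisfies~\eqref{eq:eval} and~\eqref{eq:greedy} with zero errors, while $v_n^h(0,h)=(-1)^ne^{-1/T}$ does not converge.

\section{Conclusion}\label{sec:conc}
The stability theorem of Lee and Kim follows from the identity~\eqref{eq:identity} and the boundedness of the difference operators, and the $\sqrt h$ estimate follows from a single quadratic test function. Summability of the training errors and regularity of the policies play no role. The final bound in Corollary~\ref{cor:main} has a constant independent of $h$. For a finite number of iterations, however, passing from~\eqref{eq:rec} to the supremum norm costs a factor $e^{20dNT/h}$, so this argument gives no iteration count that is uniform in $h$.

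\end{document}
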